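# Composition of Services for LTL$_f$ Task Specifications: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the reduction by De Giacomo, Favorito and Silo from service composition for LTL$_f$ tasks to a game in which the controller also picks the transitions of an NFA for the task. Their main theorem, the correctness of this reduction, is false as stated. We give a counterexample and a short proof of a corrected theorem. The reduction is sound for every NFA, and it is complete for all communities of services exactly when the NFA can be pruned to an equivalent DFA. With a DFA, it handles every task and every community, and so does its stochastic counterpart. The resulting extra exponential is unavoidable: realizability is 2EXPTIME-complete, already for one nondeterministic service.

## 1 Introduction

Service composition asks how existing services can be coordinated to provide a behaviour that none of them provides alone. In the Roman Model [BCD+03], services are finite transition systems, and an orchestrator assigns each action to one of them.

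De Giacomo, Favorito and Silo [DFS23] study a variant in which the orchestrator must produce a sequence of actions satisfying an LTL$_f$ formula and leave every service in a final state. They translate the formula into an NFA, take its product with the services, and let the controller choose the NFA's transitions. Their main theorem [DFS23, Theorem 1] says that the task is realizable exactly when the controller wins this game. A parallel result [DFS23, Theorem 5] concerns stochastic services and optimal policies of a Markov Decision Process (MDP).

**Neither theorem can be proved as stated, because both are false.** The controller must commit to an NFA transition before it sees the service's response, and the right transition may depend on that response. Section 5 refutes both statements with two actions and one five-state service.

In this paper, we prove the main theorem for precisely those automata for which it holds in all communities: the NFAs that contain an equivalent DFA (Theorems 1 and 2). Every formula has such an automaton, so the corrected theorem restricts neither the task nor the services. Its proof takes two short paragraphs. It applies the classical argument for reachability games directly to executions, with no extended alphabets, correspondence propositions or backward assembly of orchestrators. For stochastic services and a DFA, a single bijection replaces four lemmas (Theorem 4). We also show that the single-exponential bound claimed for nondeterministic services cannot be recovered by any algorithm (Theorem 3), and that optimal orchestrators can require doubly exponential memory (Theorem 5).

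## 2 Preliminaries

**LTL$_f$.** Formulas are built from a finite set $A$ of actions using Boolean connectives, strong next $\bigcirc$ and until $\mathcal U$, with $\Diamond\psi = \mathit{true}\,\mathcal U\,\psi$. As in [DFS23], exactly one action holds at each instant, so a formula $\varphi$ defines a language $L(\varphi)\subseteq A^*$. The empty word satisfies no atom.

**Automata.** An NFA is a tuple $\mathcal A=(A,Q,q_0,F,\delta)$ with $\delta(q,a)\subseteq Q$. We send missing transitions to a rejecting sink, so every $\delta(q,a)$ is nonempty. We write $L(q)$ for the language accepted from $q$, and $u^{-1}L=\{v : uv\in L\}$. An automaton is *for* $\varphi$ if it accepts $L(\varphi)$. An NFA for $\varphi$ can be computed in exponential time, and a DFA in doubly exponential time [DV13, DV15].

We call $\mathcal A$ *prunable* if one can select $d(q,a)\in\delta(q,a)$, for all $q$ and $a$, so that the DFA $(A,Q,q_0,F,d)$ accepts the same language. This property is also known as *determinizability by pruning*. Every DFA has it.

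## 3 Composition of Nondeterministic Services for LTL$_f$ Tasks

We first recall the problem and the game of [DFS23], and then determine when the game solves the problem.

### 3.1 Nondeterministic Services Framework

A *community* $\mathcal C$ consists of services $\mathcal S_i=(\Sigma_i,A,\sigma_{i0},F_i,\delta_i)$ for $1\le i\le n$. Service $i$ has a finite state set $\Sigma_i$, an initial state $\sigma_{i0}$, final states $F_i$, and nonempty successor sets $\delta_i(\sigma,a)$. When we describe a service, each action not listed at a state leads to an absorbing, non-final *error state*.

A *configuration* is a tuple $\vec\sigma\in\Sigma_1\times\dots\times\Sigma_n$. It is *final* if all its components are. A step labelled $(a,i)$ replaces $\sigma_i$ by a member of $\delta_i(\sigma_i,a)$ and changes nothing else. A *history* is a finite sequence of steps from the initial configuration $\vec\sigma_0$. It is *successful* if its actions satisfy $\varphi$ and its last configuration is final.

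An *orchestrator* maps the sequence of configurations seen so far to a pair $(a,i)$. Its *executions* are the infinite sequences of steps from $\vec\sigma_0$ that follow these choices. It *realizes* $\varphi$ if every execution has a successful prefix. It has *memory* $M$ if it maintains a value in $M$, starting from a fixed one, and its choice and next value depend only on the current value and configuration.

**Problem 1.** Given $\mathcal C$ and $\varphi$, decide whether some orchestrator realizes $\varphi$, and if so compute one.

### 3.2 Nondeterministic Services Solution Technique

Fix an NFA $\mathcal A$ for $\varphi$. The technique builds a game, solves it, and reads off an orchestrator.

**Step 1.** The *positions* of the game are the pairs $(q,\vec\sigma)$, and the initial one is $q'_0=(q_0,\vec\sigma_0)$. A *move* at $(q,\vec\sigma)$ is a triple $(a,q',i)$ with $q'\in\delta(q,a)$. Its *outcomes* are the positions $(q',\vec\sigma')$ such that an $(a,i)$-step leads from $\vec\sigma$ to $\vec\sigma'$. The target is $T=F\times F_1\times\dots\times F_n$.

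This is the game $\mathcal A_{\varphi,\mathcal C}$ of [DFS23], where a move and its outcome are written as one letter. We let both players range over their legal choices. Counting illegal replies of the environment against the controller would only shrink the winning region, so our counterexamples would still apply.

**Step 2.** Let $\mathit{Win}_0=T$. Obtain $\mathit{Win}_{k+1}$ from $\mathit{Win}_k$ by adding each position that has a move with all outcomes in $\mathit{Win}_k$. The sequence stabilizes at a set $\mathit{Win}$. The *rank* of $s\in\mathit{Win}$ is the least $k$ with $s\in\mathit{Win}_k$. The definition gives two facts:

- **(W1)** Each $s\in\mathit{Win}\setminus T$ has a move $\theta(s)$ whose outcomes all lie in $\mathit{Win}$ and have smaller rank.
- **(W2)** At each $s\notin\mathit{Win}$, every move has an outcome outside $\mathit{Win}$, since otherwise $s$ would have been added.

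At the positions not covered by (W1), let $\theta$ pick any move.

**Step 3.** The orchestrator $\gamma_\theta$ stores an automaton state $q$, initially $q_0$. On seeing $\vec\sigma$, it computes $\theta(q,\vec\sigma)=(a,q',i)$, returns $(a,i)$, and stores $q'$.

**Theorem 1.** *Let $\mathcal A$ be an NFA for $\varphi$, and let $\mathcal C$ be any community. If $q'_0\in\mathit{Win}$, then $\gamma_\theta$ realizes $\varphi$. If $\mathcal A$ is prunable, in particular if it is a DFA, then $\varphi$ is realizable with $\mathcal C$ if and only if $q'_0\in\mathit{Win}$.*

*Proof.* **Soundness.** Let $q'_0\in\mathit{Win}$. Along any execution of $\gamma_\theta$, the stored state and the configuration form a position. By (W1), its rank decreases until it lies in $T$. At that point the stored states form an accepting run on the actions performed, and the configuration is final. So the execution has a successful prefix.

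**Completeness.** Let $d$ prune $\mathcal A$ to an equivalent DFA, let $q'_0\notin\mathit{Win}$, and let $\gamma$ be any orchestrator. We build an execution of $\gamma$, run the DFA on its actions, and keep the resulting position $(q,\vec\sigma)$ outside $\mathit{Win}$. Whenever $\gamma$ chooses $(a,i)$, fact (W2) for the move $(a,d(q,a),i)$ supplies the next configuration. Since $T\subseteq\mathit{Win}$, on every prefix either the DFA rejects, so that the actions violate $\varphi$, or the configuration is not final. Hence $\gamma$ does not realize $\varphi$. ∎

If all services are deterministic, any NFA suffices. Indeed, a successful history and an accepting run on its actions give a sequence of moves leading to $T$, and each move has only one outcome.

The correctness proof is now complete. The rest of this section shows that its hypothesis and its cost are necessary.

**Theorem 2.** *If an NFA $\mathcal A$ for $\varphi$ is not prunable, then there is a one-service community with which $\varphi$ is realizable although $q'_0\notin\mathit{Win}$.*

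*Proof.* Put $L=L(\varphi)$, and suppose that realizability implies $q'_0\in\mathit{Win}$ for every one-service community. We show that $\mathcal A$ is prunable, using services that dictate words of $L$ one letter at a time.

Call a map $r:A^{\le m}\to Q$ an *$m$-resolver* if, on its domain,
$$r(\varepsilon)=q_0,\qquad r(ux)\in\delta(r(u),x)\ \text{ for } x\in A,\qquad r(w)\in F\ \text{ for } w\in L. \tag{1}$$

**Resolvers exist.** Fix $m$ and an action $a$ for which $K=L\cap A^{\le m}\cap aA^*$ is nonempty. Let $\dashv$ be a fresh symbol. Define a service whose non-error states are the nonempty prefixes of the words $w{\dashv}$ with $w\in K$. The initial state is $a$, and the final states are the words $w{\dashv}$. In a state $ux$ with $x\in A$, the action $x$ leads to any state $uxy$ with $y\in A\cup\{\dashv\}$.

Performing the last letter of the current state until $\dashv$ appears realizes $\varphi$. By assumption $q'_0\in\mathit{Win}$, so every play following $\theta$ reaches $T$. In state $ux$ such a play must perform $x$, since otherwise it enters the error state before any final state. Hence each state $ux$ is reached by exactly one finite play following $\theta$. Let $r(ux)$ be the automaton state that $\theta$ chooses there, and put $r(\varepsilon)=q_0$. Then $r(ux)\in\delta(r(u),x)$. For $w\in K$, the position $(r(w),w{\dashv})$ is reached, and it is the only position of its play with a final configuration. Thus $r(w)\in F$.

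The maps for different first letters $a$ overlap only at $\varepsilon$, and $q_0\in F$ if $\varepsilon\in L$. Take their union, with $r(\varepsilon)=q_0$, and extend it to $A^{\le m}$ along arbitrary transitions. The result is an $m$-resolver.

**Pruning.** For each $m$ there are finitely many $m$-resolvers, and restrictions of resolvers are resolvers. König's lemma therefore gives a map $r:A^*\to Q$ satisfying (1). We have $L(r(u))=u^{-1}L$. The inclusion $\subseteq$ holds because $r(u)$ is reachable on $u$, and $\supseteq$ holds because $r$ traces an accepting run on each $uv\in L$.

For each $q$ in the image of $r$, fix $u$ with $r(u)=q$ and set $d(q,x)=r(ux)$. At other states select any transitions. For $q$ in the image, $d(q,x)$ is again in the image, and $L(d(q,x))=x^{-1}L(q)$. By induction, the state $q$ that $d$ reaches on a word $w$ satisfies $L(q)=w^{-1}L$. So $q\in F$ exactly when $w\in L$. ∎

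**Computational cost.** The bound claimed in [DFS23, Theorem 2] would place the one-service problem in EXPTIME. Since EXPTIME $\ne$ 2EXPTIME by the time hierarchy theorem, the next result refutes that bound.

**Theorem 3.** *Problem 1 can be solved in time polynomial in the input size, in $\prod_i|\Sigma_i|$, and in a double exponential of $|\varphi|$. Deciding realizability is 2EXPTIME-complete, already for one service and three actions.*

*Proof.* For the upper bound, apply Theorem 1 to a DFA for $\varphi$. The game has $|Q|\prod_i|\Sigma_i|$ positions, and Step 2 takes polynomial time in the size of the game.

For the lower bound we reduce from LTL$_f$ realizability, which is 2EXPTIME-hard [DV15]. An instance is a formula $\psi$ over arbitrary valuations of variables $p_1,\dots,p_k$, each declared an input or an output. In every round the variables are set in index order, inputs by the environment and outputs by the agent, with all earlier values visible. The question is whether the agent can force some nonempty finite sequence of initial rounds to satisfy $\psi$. Ordering the variables suitably covers either convention on who starts a round.

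We use the actions $\#,0,1$ and a service arranged in levels. Level $j\le k$ has two states $(j,0),(j,1)$ if $p_j$ is an input, and one state $(j,*)$ otherwise. Level $k+1$ consists of the state $\mathit{ready}$, which is initial and is the only final state. The action $\#$ leads from $\mathit{ready}$ to any state of level 1. A bit $x$ leads from $(j,x)$ or $(j,*)$ to any state of level $j+1$.

Thus the nonempty histories ending in $\mathit{ready}$ spell the words of $(\#\{0,1\}^k)^+$, with one block per round. Define a translation $t$ that commutes with the Boolean connectives and satisfies
$$t(p_j)=\bigcirc^j 1,\qquad t(\bigcirc\alpha)=\bigcirc^{k+1}t(\alpha),\qquad t(\alpha\,\mathcal U\,\beta)=(\#\to t(\alpha))\,\mathcal U\,(\#\wedge t(\beta)).$$
By induction on $\alpha$, on such a word $t(\alpha)$ holds at the $\ell$-th $\#$ exactly when $\alpha$ holds at round $\ell$.

Take $\varphi=\#\wedge t(\psi)$, which has size $O(k|\psi|)$. A realizing orchestrator must avoid the error state until it succeeds. While it does so, the service sets the inputs and the orchestrator sets the outputs, in the same order and with the same information as in the given instance. Hence $\varphi$ is realizable with this service exactly when $\psi$ is realizable. ∎

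## 4 Composition of Stochastic Services for LTL$_f$ Tasks

Using a DFA also repairs the stochastic reduction.

### 4.1 Stochastic Services Framework

Each service now has a distribution $P_i(\cdot\mid\sigma,a)$ with support $\delta_i(\sigma,a)$, and a positive cost $C_i(\sigma,a)$. These give each step a probability and a cost.

The *value* of an orchestrator is a pair $(p,c)$. Here $p$ is the probability that its execution has a successful prefix, and $c$ is the expected total cost of the shortest such prefix, conditioned on there being one. We put $c=0$ when $p=0$. An orchestrator is *optimal* if it maximizes $p$ and, subject to that, minimizes $c$.

**Problem 2.** Given a stochastic community and $\varphi$, compute an optimal orchestrator if there is one.

### 4.2 Stochastic Services Solution Technique

**Step 1.** The *composition MDP* has the positions of Section 3.2 as states and the moves as actions. Each transition takes the probability and cost of its underlying step.

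**Step 2.** A *policy* assigns an available move to each finite path from $q'_0$. Its value and optimality are defined as above, with "prefix ending in $T$" in place of "successful prefix". To find an optimal policy, [DFS23] adapts the algorithm of [BCM+23]. Our results do not depend on how this is done.

**Step 3.** A policy $\pi$ induces an orchestrator $\gamma_\pi$, which simulates $\pi$ on the observed configurations and returns $(a,i)$ whenever $\pi$ plays $(a,q',i)$.

**Theorem 4.** *Let $\mathcal A$ be a DFA for $\varphi$. For every stochastic community, a policy $\pi$ of the composition MDP is optimal if and only if $\gamma_\pi$ is optimal.*

*Proof.* Since $\mathcal A$ is deterministic, the automaton states on a path are determined by its actions. Erasing them is therefore a bijection from finite paths starting at $q'_0$ to histories. It preserves prefixes, probabilities and costs. It matches paths ending in $T$ with successful histories, and paths following $\pi$ with histories following $\gamma_\pi$. Hence $\pi$ and $\gamma_\pi$ have the same value.

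Every orchestrator $\gamma$ has the same executions as some $\gamma_\pi$: let $\pi$ play the unique move that extends the choice of $\gamma$. So policies and orchestrators attain the same values, and the claim follows. ∎

**Computational cost.** With a DFA, the MDP can be doubly exponential in $|\varphi|$. The orchestrator itself may have to be that large. In particular, the single-exponential bound of [DFS23, Theorem 6] fails when the output is an explicit finite-state orchestrator.

**Theorem 5.** *For every $k\ge1$ there are a formula $\varphi_k$ of size $O(k^2)$ and a stochastic service with $2k+4$ states such that $\varphi_k$ is realizable and an optimal orchestrator exists, but every realizing or optimal orchestrator needs memory of size at least $2^{2^k}$.*

*Proof.* The service presents $k$-bit blocks and asks whether each has appeared before. Its actions are $\#,0,1,\mathit{old},\mathit{new}$. It starts in $\mathit{ready}$, and its only final state is $\mathit{done}$. Costs are 1, and successors are drawn uniformly as follows.

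| State | Action | Successors |
|---|---|---|
| $\mathit{ready}$ | $\#$ | $(1,0),\ (1,1)$ |
| $(j,x)$ with $j<k$ | $x$ | $(j+1,0),\ (j+1,1)$ |
| $(k,x)$ | $x$ | $\mathit{ask}$ |
| $\mathit{ask}$ | $\mathit{old}$ | $\mathit{done}$ |
| $\mathit{ask}$ | $\mathit{new}$ | $\mathit{ready},\ \mathit{done}$ |

The formula $\lambda=\#\wedge\neg\bigcirc\Diamond\#$ marks the start of the last block. Set
$$\varphi_k\;=\;\Diamond\mathit{old}\;\leftrightarrow\;\Diamond\Big(\#\wedge\neg\lambda\wedge\bigwedge_{j=1}^k\big(\bigcirc^j1\leftrightarrow\Diamond(\lambda\wedge\bigcirc^j1)\big)\Big).$$
The right-hand side says that the last block equals an earlier one. So a history ending in $\mathit{done}$ is successful exactly when its last answer is truthful. The orchestrator that follows the table and answers truthfully reaches $\mathit{done}$ within $2^k+1$ blocks, and hence realizes $\varphi_k$.

Realizing and optimal orchestrators therefore succeed with probability 1. Any orchestrator that does so avoids the error state before $\mathit{done}$. It also answers truthfully every time, because each answer is the last with positive probability. All such orchestrators behave alike until $\mathit{done}$, so all are optimal.

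Fix one of them. For $B\subseteq\{0,1\}^k$, let the service present each member of $B$ once, returning to $\mathit{ready}$ each time, and let $m_B$ be the resulting memory value. If $x\in B\setminus B'$, presenting $x$ next must produce the answer $\mathit{old}$ from $m_B$ and $\mathit{new}$ from $m_{B'}$. Thus the $2^{2^k}$ values $m_B$ are distinct. ∎

Since $\gamma_\theta$ has memory $Q$, any NFA for $\varphi_k$ that gives $q'_0\in\mathit{Win}$ with this service has at least $2^{2^k}$ states. So [DFS23, Theorem 1] fails for *every* translation of formulas into NFAs of single-exponential size.

## 5 Example

This section gives one small instance on which both original reductions fail. Let $A=\{a,b\}$ and $\varphi=\bigcirc a\vee\bigcirc b$, which holds on all words of length at least two.

The translation of [BDP18], used in [DFS23], creates one successor for each disjunct. Up to its bookkeeping for the end of the trace, it yields the NFA
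$$q_0\xrightarrow{a,b}q_a,\qquad q_0\xrightarrow{a,b}q_b,\qquad q_a\xrightarrow{a}q_\top,\qquad q_b\xrightarrow{b}q_\top,\qquad q_\top\xrightarrow{a,b}q_\top,$$
in which only $q_\top$ accepts. Take the following service, with initial state $s_0$, sole final state $f$ and unit costs.

| State | Action | Successors (probabilities) |
|---|---|---|
| $s_0$ | $a$ | $s_a$ (1/2), $s_b$ (1/2) |
| $s_0$ | $b$ | $s_a$ (2/3), error (1/3) |
| $s_a$ | $a$ | $f$ (1) |
| $s_b$ | $b$ | $f$ (1) |

The task is realizable: perform $a$, and then perform $a$ in $s_a$ or $b$ in $s_b$.

In the game, $T$ is unreachable from $(q_a,s_b)$, because $a$ sends the service to its error state and $b$ sends the NFA to its sink. By symmetry, $T$ is unreachable from $(q_b,s_a)$. Each opening move with action $a$ has one of these two positions as an outcome, and each opening move with action $b$ can lead to the error state. Hence $q'_0\notin\mathit{Win}$, contradicting [DFS23, Theorem 1].

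In the MDP, the best probability of reaching $T$ is $1/2$ after opening with $a$, and $2/3$ after opening with $b$. Every optimal policy therefore opens with $b$. Its orchestrator succeeds with probability $2/3$, whereas the optimum is 1. This contradicts [DFS23, Theorem 5].

Both original proofs fail at the same inference. The completeness argument of [DFS23, Theorem 1], and likewise [DFS23, Lemma 4], conclude that a word violates $\varphi$ because the *chosen* run on it rejects. In an NFA, another run may accept.

## 6 Related Works

**Nondeterministic service composition.** The framework and the game are from [DFS23]. All our statements about that work refer to the arXiv text of November 2023. We have not examined the proofs in its later versions, which include [DFS25], and we know of no earlier report of the error.

The rank and trap arguments in Theorem 1 are classical [Tho95]. The closest correct results solve LTL$_f$ synthesis [DV15] and nondeterministic planning for LTL$_f$ goals [DR18] through games on DFAs. Both problems are 2EXPTIME-complete in the formula. Theorem 3 shows that this cost remains when the formula mentions only the orchestrator's own actions.

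Automata whose choices can be left to the controller are called *good for games* [HP06]. Their characterization by resolvers is known (see [BL19]), as is their prunability on finite words ([KSV06]; see [BKS17]). Theorem 2 adapts these arguments to services, where the orchestrator moves first and every execution must succeed in finite time.

**Stochastic service composition.** Tracking a temporal property by a deterministic product goes back at least to [BBG96], and is carried out for LTL$_f$ rewards in [BDP18]. Theorem 4 applies that idea to the lexicographic objective of [BCM+23, DFS23]. The repeated-block language in Theorem 5 is a standard source of doubly exponential lower bounds [CKS81, KV05]. Our service forces the orchestrator to recognize it while guaranteeing termination.

## 7 Discussion and Conclusion

The game of [DFS23] decides realizability for all communities exactly when its task automaton is prunable. With a DFA, both reductions have short proofs and cover all tasks and services.

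One might hope to avoid determinization because the orchestrator selects every action that the formula mentions. However, a nondeterministic service can dictate the next action by making all the others fatal. Tasks over actions are therefore as hard as general LTL$_f$ synthesis. For deterministic services, the NFA construction remains correct and the exponential saving is retained.

## References

- [BBG96] F. Bacchus, C. Boutilier, A. Grove. Rewarding behaviors. AAAI 1996.
- [BCD+03] D. Berardi, D. Calvanese, G. De Giacomo, M. Lenzerini, M. Mecella. Automatic composition of e-services that export their behavior. ICSOC 2003.
- [BCM+23] D. Busatto-Gaston, D. Chakraborty, A. Majumdar, S. Mukherjee, G. A. Pérez, J.-F. Raskin. Bi-objective lexicographic optimization in Markov decision processes with related objectives. arXiv:2305.09634, 2023.
- [BDP18] R. Brafman, G. De Giacomo, F. Patrizi. LTL$_f$/LDL$_f$ non-Markovian rewards. AAAI 2018. Preliminary version: arXiv:1706.08100.
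- [BKS17] U. Boker, O. Kupferman, M. Skrzypczak. How deterministic are good-for-games automata? arXiv:1710.04115, 2017.
- [BL19] U. Boker, K. Lehtinen. Good for games automata: from nondeterminism to alternation. arXiv:1906.11624, 2019.
- [CKS81] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
- [DFS23] G. De Giacomo, M. Favorito, L. Silo. Composition of nondeterministic and stochastic services for LTL$_f$ task specifications. arXiv:2311.18114, 2023.
- [DFS25] G. De Giacomo, M. Favorito, L. Silo. Service composition for LTL$_f$ task specifications. *Information Systems* 133, 102571, 2025.
- [DR18] G. De Giacomo, S. Rubin. Automata-theoretic foundations of FOND planning for LTL$_f$ and LDL$_f$ goals. IJCAI 2018.
- [DV13] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. IJCAI 2013.
- [DV15] G. De Giacomo, M. Y. Vardi. Synthesis for LTL and LDL on finite traces. IJCAI 2015.
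- [HP06] T. A. Henzinger, N. Piterman. Solving games without determinization. CSL 2006.
- [KSV06] O. Kupferman, S. Safra, M. Y. Vardi. Relating word and tree automata. *Annals of Pure and Applied Logic* 138, 2006.
- [KV05] O. Kupferman, M. Y. Vardi. From linear time to branching time. *ACM Transactions on Computational Logic* 6, 2005.
- [Tho95] W. Thomas. On the synthesis of strategies in infinite games. STACS 1995.
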